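\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Block-Sparse Tensor Recovery at the Information-Theoretic Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, to first order, how many modewise measurements are needed to recover a block-sparse tensor with $K$ nonzero entries. A support is called light if each axis-parallel slice of it uses only a small constant fraction of the measurements available to that slice. Up to the constant, this condition is necessary for recovery. We show that for light supports, in any number of modes, the Kronecker structure costs nothing to first order. Firstly, a Kronecker product of generic matrices, or of generic Vandermonde matrices, with $m$ rows has maximal rank on every light set of columns whose size differs from $m$ by at least $\eps m$. Hence $(2+\eps)K$ measurements identify all light tensors, and the factor $2$ is optimal even among unstructured measurements. Secondly, when the block lengths are at least logarithmic in the compression ratios, suitable measurement matrices attain this limit with a polynomial-time decoder. Thirdly, for bounded compression ratios and constant block lengths, the decoder can be made stable under noise and model mismatch. Coherence-based conditions require a number of measurements that is quadratic in the block sparsity.
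\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{odewise} compression maps an $n$-mode tensor $\X\in\mathbb{R}^{N_1\times\cdots\times N_n}$ to
\begin{equation}\label{model}
\Y=\X\times_1\mathbf{D}_1\times_2\cdots\times_n\mathbf{D}_n+\N,
\end{equation}
where $\mathbf{D}_i\in\mathbb{R}^{M_i\times N_i}$ and $\N$ is noise. The model arises when each axis of a signal, such as time, frequency or space, is sampled separately \cite{DB,CC,Lu}. Its $m=\prod_iM_i$ measurements form a Kronecker product, which has far fewer free parameters than a general matrix.

With unstructured measurements, all vectors with $K$ nonzero entries can be recovered from $2K$ samples, for instance by Prony's method. In contrast, the spark of a Kronecker product is the smallest spark of its factors \cite{JM}. Recovering all $K$-sparse tensors from (\ref{model}) therefore takes $m\ge(2K)^n$ measurements when $2K\le\min_iN_i$, and better guarantees must use the geometry of the support.

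Lu, Wang, Gao, Chen and Poor \cite{Lu} proposed such a framework. They considered block-sparse tensors, described supports by their shadows, and sorted pairs of blocks by the indices that they share. This led to coherence conditions for a greedy algorithm, T-GBOMP, which allow $O(\sqrt m)$ blocks. Hierarchical restricted isometry \cite{Roth} allows larger supports, but only those that use fewer than $M_i$ indices in some mode $i$. For matrices with sparse rows and columns, Dasarathy \emph{et al.} \cite{DSBN} recovered each fixed signal with an overhead of order $\log^2N_1$.

Related rank questions arise in coding theory. Describing the independent column sets of a generic Kronecker product is equivalent to the bipartite rigidity problem already for $n=2$ \cite{BDGGL}. Work on product expansion shows that, when all $M_i$ and $N_i$ are comparable, sets of sufficiently small density on every axis-parallel line are independent \cite{KP,CRS}; see \cite{GJ,BLN,CHLT} for Reed--Solomon factors. These theorems reach a small constant fraction of $m$ columns.

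The question that remains is how much the Kronecker structure really costs, and whether an efficient decoder can reach the limit. Our contributions are as follows.
\begin{enumerate}
\item We measure a support by the number of its entries in each slice. For almost all measurement matrices, every light set of at most $(1-\eps)m$ columns is independent, and every light set of at least $(1+\eps)m$ columns is spanning (\textbf{Theorem~\ref{thm:rank}}). No relation among the dimensions is assumed. Thus $(2+\eps)K$ measurements identify all light tensors (\textbf{Corollary~\ref{cor:id}}), which matches a converse for arbitrary linear measurements (\textbf{Proposition~\ref{prop:conv}}).
\item Block structure makes the limit attainable in polynomial time. If the block length in mode $i$ is at least a constant times $\log(eN_i/M_i)$, one set of measurement matrices recovers all light block-sparse tensors from $(2+\eps)K$ measurements (\textbf{Theorem~\ref{thm:exact}}). The number of measurements has no logarithmic factor, and its leading constant does not depend on $n$.
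\item For bounded compression ratios, the same number of measurements gives an $\ell_1$ error proportional to the noise plus the distance from the model (\textbf{Theorem~\ref{thm:noisy}}).
\end{enumerate}

\section{Preliminaries}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$ and $a_+=\max(a,0)$. For $I\subseteq[n]$, put $M_I=\prod_{i\in I}M_i$, and likewise for other quantities indexed by the modes. Thus $m=M_{[n]}$ and $M_\emptyset=1$. Let $\bM=(M_1,\dots,M_n)$. A set $I$ is \emph{proper} if $\emptyset\ne I\ne[n]$. An \emph{$I$-slice} of a product set is obtained by fixing all coordinates outside $I$.

The norm $\|\cdot\|_1$ is entrywise, and $\X_T$ is the restriction of $\X$ to a set $T$ of positions. Columns of $\mathbf{D}_n\otimes\cdots\otimes\mathbf{D}_1$ are indexed by positions. We assume $n\ge2$, except in Lemma~\ref{lem:tensor}. Complex tensors are handled by treating real and imaginary parts separately. Running times count real arithmetic operations.

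\subsection{Light Block-Sparse Tensors and Useful Definitions}

As in \cite{Lu}, $N_i=s_id_i$, and $[N_i]$ is divided into $s_i$ intervals of length $d_i$. A \emph{block} is a product of one interval from each mode. A union of $k$ blocks has $kd_{[n]}$ positions.

\begin{definition}[Slice sparsity]
For a nonnegative array $v$, let $\kappa_I(v)$ be its largest sum over an $I$-slice. For a set $S$, let $\kappa_I(S)=\kappa_I(\mathbf{1}_S)$. The set $S$ is \emph{$\lambda$-light} for $\bM$ if $\kappa_I(S)\le\lambda M_I$ for every proper $I$.
\end{definition}

Lightness passes to subsets and places no explicit bound on $|S|$. If a nonempty $\lambda$-light set exists, then $M_i\ge1/\lambda$ for all $i$.

\begin{definition}[Signal class]
$\Sigma(K,\lambda)$ is the set of tensors that vanish outside some $\lambda$-light union of blocks with at most $K$ positions.
\end{definition}

The decoder is not told the support. The choice $d_1=\cdots=d_n=1$ gives ordinary sparse tensors. The next proposition lists the obstructions to recovery.

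\begin{proposition}\label{prop:conv}
(a) For any measurement matrices, the columns in $S$ are dependent if $\kappa_I(S)>M_I$ for some $I$. They are also dependent if $S$ is the union of two product sets with sides $\lfloor M_i/2\rfloor+1$ that share no index.

(b) Let $0<\lambda\le1$, $d_i\le\lambda M_i$ and $N_i\ge2^{n+1}M_i/\lambda$ for all $i$. Then some $\lambda$-light union of blocks has more than $m$ positions. If $K\ge m/2+d_{[n]}$, no linear map with $m$ outputs is injective on $\Sigma(K,\lambda)$.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:conv}.\end{IEEEproof}

The second example in (a) has only about $2^{1-n}m$ positions. Hence the dimension counts $\kappa_I(S)\le M_I$ are not sufficient, and a constant loss in the slices cannot be avoided.

\begin{definition}[Vandermonde rank]
Given nodes $z_{i,j}$, where $i\in[n]$ and $j\in[N_i]$, let $\bV_{\bM}(T)$ be the matrix with entries $\prod_iz_{i,x_i}^{l_i}$. Its rows are indexed by $0\le l_i<M_i$ and its columns by $x\in T$. Let $r_{\bM}(T)$ be its largest rank over all real nodes. This rank is attained for almost all nodes.
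\end{definition}

\begin{definition}[Balanced matrix]
A nonnegative matrix $\mathbf{H}$ with all column sums equal to $d$ is \emph{$(p,C,\delta)$-balanced} if every set $F$ of columns satisfies
\[
\sum_\beta\big((\mathbf{H}\mathbf{1}_F)_\beta-p|F|-C\big)_+\le\delta d|F|.
\]
\end{definition}

\section{Useful Lemmas and the Recovery Algorithm}

\subsection{Some Useful Lemmas}

The first lemma shows that a light set has few linear dependencies.

\begin{lemma}\label{lem:bulk}
There is $c_n>0$ with the following property. Let $0<\eta,\delta<1$, and let $\bM$ be any vector of positive integers. If $T$ is $c_n(\eta\delta)^2$-light for $\bM$ and $|T|\le(1-\eta)m$, then $r_{\bM}(T)\ge(1-\delta)|T|$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:bulk}.\end{IEEEproof}

The second lemma distributes the indices of one mode so that every union of intervals is spread almost evenly. This is the step that needs long blocks.

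\begin{lemma}\label{lem:hash}
Let $0<\theta,\delta<1$. There are constants $C$ and $C'$, depending only on $\theta$ and $\delta$, with $1\le C=O_\theta(\log(2/\delta))$, such that the following holds. If $1\le q\le N=sd$ and $d\ge C'\log(eN/q)$, then $[N]$ has a partition into at most $(1+\theta)q$ buckets of size at most $\lceil N/(\theta q)\rceil$ for which the matrix
\[
\mathbf{H}_{(\beta,j)}=|\text{bucket }\beta\cap\text{interval }j|
\]
is $((1+\theta)d/q,\,C,\,\delta)$-balanced.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:hash}.\end{IEEEproof}

Balance passes to Kronecker products deterministically. This is what makes our guarantees uniform: no union bound over tensor supports is needed.

\begin{lemma}\label{lem:tensor}
Let $n\ge0$, and let $\mathbf{H}_i$ be $(p_i,C,\delta)$-balanced with column sums $d_i$. For a nonnegative array $v$, put
\[
\ell=v\times_1\mathbf{H}_1\cdots\times_n\mathbf{H}_n,\qquad
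\Lambda=\sum_{I\subseteq[n]}C^{\,n-|I|}p_I\,\kappa_I(v).
\]
Then $\sum_c(\ell(c)-\Lambda)_+\le(2^n-1)\,\delta\,d_{[n]}\|v\|_1$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:tensor}.\end{IEEEproof}

The last lemma is a robust null space property, used only in the noisy case. Its proof extends the edge-ordering argument of Berinde \emph{et al.} \cite{BGIKS}. The new difficulty is that the large entries of $\Z$ need not form a light set.

\begin{lemma}\label{lem:nsp}
Let $\gamma=4^{-n-3}$. Let $\mathbf{G}_i$ be $(1/f_i,1,\gamma)$-balanced $0/1$ matrices with column sums $g_i$, and put $g=g_{[n]}$. If $\kappa_I(T)\le\gamma f_I$ for all nonempty $I\subseteq[n]$, then every tensor $\Z$ satisfies
\[
\|\Z_T\|_1\le\tfrac14\|\Z\|_1+\tfrac1g\|\Z\times_1\mathbf{G}_1\cdots\times_n\mathbf{G}_n\|_1 .
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:nsp}.\end{IEEEproof}

\subsection{Cellwise Decoding and Its Relations with Existing Algorithms}\label{sec:alg}

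The construction uses Theorem~\ref{thm:rank} below and its constant $\lambda_0$. The proof of that theorem depends only on Lemma~\ref{lem:bulk}. Assume $d_i\le M_i\le N_i\le\rho M_i$ and $0<\eps<1$, and put
\[
\theta=\frac{\eps}{8n},\qquad\lambda_*=\lambda_0(n,\eps/4).
\]
The parameter $\tau\in(0,\lambda_*/2]$ is chosen in the proofs of Theorems~\ref{thm:exact} and~\ref{thm:noisy}. With $C=C(\theta,\delta)$ from Lemma~\ref{lem:hash}, choose $\delta$ and the integer $b$ so that
\begin{equation}\label{eq:b}
b=\lceil2^{n+5}C^n/\lambda_*\rceil,\qquad 3\cdot4^nb^n\delta\le\tau.
\end{equation}
This is possible because $C$ grows only logarithmically in $1/\delta$.

Apply Lemma~\ref{lem:hash} in mode $i$ with $q_i=\lfloor(1-2\theta)M_i/b\rfloor$, and call the resulting matrix $\mathbf{H}_i$. For a large enough $C_1=C_1(n,\eps,\tau)$, the condition
\begin{equation}\label{eq:d}
d_i\ge C_1\log(eN_i/M_i)
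\end{equation}
gives both $q_i\ge(1-3\theta)M_i/b$ and the hypothesis of that lemma. Each bucket has at most $W=\lceil2\rho b/\theta\rceil$ indices.

Fix $b\times W$ matrices $\mathbf{U}_1,\dots,\mathbf{U}_n$ that satisfy Theorem~\ref{thm:rank} with parameter $\eps/4$ and have columns of $\ell_1$-norm at most $1$. Let $\mathbf{A}_i$ have $b$ rows for each bucket. The column of the $w$th index of a bucket equals the $w$th column of $\mathbf{U}_i$ on those rows and is zero elsewhere. Then $\mathbf{A}_i$ has at most $(1-\theta)M_i$ rows. We take
\[
\mathbf{D}_i=\begin{bmatrix}\mathbf{A}_i\\ \mathbf{B}_i\end{bmatrix},
\]
padded with zero rows, where $\mathbf{B}_i$ has at most $\theta M_i$ rows. It is a Vandermonde matrix in the noiseless case and a scaled expander matrix in the noisy case. Let $\Y_1$ and $\Y_2$ be the subtensors of $\Y$ produced by $(\mathbf{A}_1,\dots,\mathbf{A}_n)$ and $(\mathbf{B}_1,\dots,\mathbf{B}_n)$.

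A \emph{cell} is a product of one bucket from each mode. Each cell has its own $b^n$ measurements in $\Y_1$. A subset $Q$ of a cell is \emph{admissible} if $\kappa_I(Q)\le h_I$ for all nonempty $I$, where
\[
h_I=\tfrac12\lambda_*b^{|I|}\quad(I\text{ proper}),\qquad h_{[n]}=\tfrac12(1-\eps/4)b^n .
\]

\begin{algorithm}[H]
\caption{Cellwise decoding with cleanup}\label{alg}
\begin{algorithmic}[1]
\STATE In each cell, find the best least-squares fit to its measurements among all admissible supports. Assemble the fits into $\tilde\X$.
\STATE For proper $I$, call an $I$-slice \emph{crowded} if $\tilde\X$ has more than $\tau M_I$ nonzero entries in it. Obtain $\X'$ by setting $\tilde\X$ to zero on all crowded slices.
\STATE Form the residual $\mathcal{R}=\Y_2-\X'\times_1\mathbf{B}_1\cdots\times_n\mathbf{B}_n$.
\STATE Compute a correction $\hat\E$ from $\mathcal{R}$. Use the Hankel test of Appendix~\ref{app:exact} in the noiseless case and the linear program (\ref{eq:lp}) in the noisy case.
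\STATE \textbf{return} $\hat\X=\X'+\hat\E$.
\end{algorithmic}
\end{algorithm}

Step 1 may fail in some cells, and its errors could pile up in one slice. Step 2 prevents this. The remaining error is small and light, so that a few extra rows in each mode can correct it.

\begin{lemma}\label{lem:stage}
Assume (\ref{eq:d}). Let $\X_0\in\Sigma((1-\eps)m/2,\,2^{-n}\tau^2)$ and $\Y_1=\X_0\times_1\mathbf{A}_1\cdots\times_n\mathbf{A}_n+\N_1$. After Step 2 there is a set $T$ such that
\[
\kappa_I(T)\le2\tau M_I\ \text{ for all nonempty }I\subseteq[n],\qquad
\|(\X_0-\X')_{T^c}\|_1\le C_2\|\N_1\|_1,
\]
where $C_2$ depends only on $n,\eps,\tau$ and $\rho$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:stage}.\end{IEEEproof}

T-GBOMP \cite{Lu} selects whole blocks by their correlation with the residual. Algorithm~\ref{alg} instead scatters each block over many cells. Scattering large symbols, decoding small inner codes and then cleaning up is the plan of the codes of Alon, Edmonds and Luby \cite{AEL} and of Guruswami and Indyk \cite{GI}. Here every component must be a Kronecker product. The required nearly optimal inner code comes from Theorem~\ref{thm:rank}, and the scattering from Lemma~\ref{lem:tensor}. The Hankel test is the standard multivariate Prony method \cite{KPRO}.

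\section{Main Results}

\subsection{Noiseless Recovery Conditions}

\begin{theorem}\label{thm:rank}
Let $0<\eps<1$ and $\lambda_0=\lambda_0(n,\eps)=c'_n\eps^{4n}$, where $c'_n\in(0,1)$ is a small constant depending only on $n$. Let the dimensions $M_i$ and $N_i$ be arbitrary. For almost all $\mathbf{D}_1,\dots,\mathbf{D}_n$, the following holds simultaneously for all $\lambda_0$-light sets $S$:
\begin{enumerate}
\item[(a)] if $|S|\le(1-\eps)m$, the columns of $\mathbf{D}_n\otimes\cdots\otimes\mathbf{D}_1$ in $S$ are linearly independent;
\item[(b)] if $|S|\ge(1+\eps)m$, they span $\mathbb{R}^m$.
\end{enumerate}
The same holds for the Vandermonde matrices $\mathbf{D}_i=(z_{i,j}^{\,l})_{0\le l<M_i,\,j\in[N_i]}$, for almost all nodes.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:rank}.\end{IEEEproof}

The proof has two steps. Lemma~\ref{lem:bulk} shows that dependencies are few. For Vandermonde factors, a single dependency can be multiplied by monomials to give many dependencies in slightly smaller dimensions. Hence there are none.

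The degeneration in the first step is of a kind used in polynomial interpolation \cite{Dum,Dra}. The rank inequality in the second step is that of van Lint and Wilson \cite{vLW}. A lower bound on the size of a minimal dependent set is also used in the two-variable interpolation theorem of \cite{CRS}. The case in which no two positions share an index is classical \cite{JSB}.

\begin{corollary}\label{cor:id}
For almost all measurement matrices, in particular for independent Gaussian ones, the following hold for all block lengths.
\begin{enumerate}
\item[(a)] If $2K\le(1-\eps)m$, the noiseless map (\ref{model}) is injective on $\Sigma(K,\lambda_0/2)$.
\item[(b)] If $S$ is $(\lambda_0/2)$-light and $|S|+1\le(1-\eps)m$, almost every tensor supported on $S$ is the unique sparsest tensor with its measurements.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{app:rank}.\end{IEEEproof}

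The next theorem reaches the threshold in (a) with an efficient decoder.

\begin{theorem}\label{thm:exact}
For every $n\ge2$ and $0<\eps<1$ there are $\lambda,C_1>0$ with the following property. Suppose that $C_1\log(eN_i/M_i)\le d_i\le M_i\le N_i$ for all $i$, and that
\begin{equation}\label{eq:main}
2K\le(1-\eps)\prod_{i=1}^nM_i .
\end{equation}
Then there are matrices $\mathbf{D}_i\in\mathbb{R}^{M_i\times N_i}$ for which Algorithm~\ref{alg} recovers every $\X\in\Sigma(K,\lambda)$ exactly from noiseless measurements. For fixed $n$ and $\eps$, the running time is polynomial in $\prod_iN_i$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:exact}.\end{IEEEproof}

\begin{remark}
The condition in \cite[Theorem 2]{Lu} forces $k<1+\prod_i(d_i\mu_{\mathbf{D}_i})^{-1}$, where $\mu_{\mathbf{D}_i}$ is the block coherence. For orthonormal blocks and $N_i\ge2M_i$, the block Welch bound \cite{CTX} gives $d_i\mu_{\mathbf{D}_i}\ge\sqrt{d_i/(2M_i)}$. That condition therefore allows at most $1+2^{n/2}\sqrt{m/d_{[n]}}$ blocks. Condition (\ref{eq:main}) allows $(1-\eps)m/(2d_{[n]})$ blocks, and by Proposition~\ref{prop:conv}(b) the factor $2$ cannot be lowered.
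\end{remark}

\begin{remark}
A light support with about $m/2$ positions uses at least about $M_i/(2\lambda)$ indices in every mode. Its shadows are thus much larger than the $M_i$, and no $\mathbf{D}_i$ is injective on the indices in use. Analyses based on shadows or on hierarchical sparsity do not apply to it.
\end{remark}

\begin{remark}
Without any condition on the block lengths, Vandermonde factors and the Hankel test with $R_i=\lceil M_i/2\rceil$ recover $\Sigma(K,2^{-n}\lambda_0)$ whenever $2^n(K+1)\le(1-\eps)m$. This follows from Theorem~\ref{thm:rank} as in Appendix~\ref{app:exact}. Block structure lowers the factor $2^n$ to $2$.
\end{remark}

\subsection{Noisy Recovery Conditions}

For an arbitrary tensor $\X$, let $\sigma(\X)=\min\{\|\X-\X_0\|_1:\X_0\in\Sigma(K,\lambda)\}$.

\begin{theorem}\label{thm:noisy}
Let $n\ge2$, $0<\eps<1$ and $\rho\ge1$, and put $\lambda=c/\log^{2n}(e\rho)$ for a suitable $c=c(n,\eps)>0$. There are $d_0$ and $C_3$, depending only on $n,\eps$ and $\rho$, with the following property. Suppose that $d_0\le d_i\le M_i\le N_i\le\rho M_i$ for all $i$, and that (\ref{eq:main}) holds. Then there are matrices $\mathbf{D}_i\in\mathbb{R}^{M_i\times N_i}$, with columns of $\ell_1$-norm at most $2$, such that for all tensors $\X$ and $\N$ the output of Algorithm~\ref{alg} satisfies
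\[
\|\hat\X-\X\|_1\le C_3\big(\sigma(\X)+\|\N\|_1\big).
\]
The algorithm uses polynomially many operations and one linear program of polynomial size.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:noisy}.\end{IEEEproof}

\begin{remark}
The decoder does not need the noise level, and nothing is assumed about the magnitudes of the blocks. The constant $C_3$ does not grow with the dimensions. Since $\lambda$ decays only polylogarithmically in $\rho$, Proposition~\ref{prop:conv}(b) applies when $N_i=\rho M_i$, $\rho$ is large and $d_i\le\lambda M_i$. The factor $2$ is therefore optimal here as well.
\end{remark}

\section{Conclusions}

For light supports, modewise measurements are as efficient as unstructured ones, to first order and in any number of modes. The threshold is $2K$ measurements. With blocks of logarithmic length it is attained in polynomial time, and for bounded compression ratios it is attained stably.

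The results are theoretical. The lightness constants are small, while the block lengths, the noise constant and the exponent of the running time are large functions of the fixed parameters. The matrices in Theorems~\ref{thm:exact} and~\ref{thm:noisy} come from the probabilistic method, and stability is proved in the $\ell_1$-norm only. We do not know whether Theorem~\ref{thm:rank} holds with $\eps=0$ and a fixed lightness constant, or whether Theorem~\ref{thm:exact} holds for blocks of length one.

\appendix

\subsection{Proof of Proposition~\ref{prop:conv}}\label{app:conv}

(a) The columns in an $I$-slice lie in a space of dimension at most $M_I$. For the second claim, the two index sets in mode $i$ together have more than $M_i$ elements. If one of them gives dependent columns of $\mathbf{D}_i$, the corresponding product set is dependent. Otherwise their spans share a vector $u_i\ne0$ in every mode, and $u_n\otimes\cdots\otimes u_1$ lies in the spans of both product sets.

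(b) Let $S$ be a maximal $\lambda$-light union of blocks, and suppose $|S|\le m$. For each block outside $S$ there is a proper $I$ such that the $I$-slices through that block contain more than $\lambda M_I-d_I$ points of $S$. This count is a multiple of $d_I\le\lambda M_I$, so it is at least $\lambda M_I/2$.

There are at most $2m/(\lambda M_I)$ such $I$-slices. They cover a fraction at most $(2/\lambda)\prod_{i\notin I}(M_i/N_i)\le2^{-n}$ of all positions. The set $S$ also covers a fraction at most $2^{-n}$. As there are $2^n-2$ proper sets $I$, some position is not covered, a contradiction.

Now take $\lfloor m/d_{[n]}\rfloor+1$ blocks of $S$. Any linear map with $m$ outputs has a nonzero kernel element supported on them. Dividing the blocks as evenly as possible into two groups writes this element as a difference of two members of $\Sigma(K,\lambda)$. \hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:bulk}}\label{app:bulk}

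We use two facts.

\emph{Splitting.} Divide the indices of mode $i$ into two classes, and let $T=T'\cup T''$ be the induced partition. Let $M_i=M'+M''$, and let $\bM'$ and $\bM''$ be $\bM$ with $M_i$ replaced by $M'$ and $M''$. Then
\begin{equation}\label{eq:split}
r_{\bM}(T)\ge r_{\bM'}(T')+r_{\bM''}(T'').
\end{equation}
To see this, start from generic nodes and multiply the nodes of the second class by $t$. Divide the columns in $T''$ by $t^{M'-1/2}$, and divide each row with $l_i\ge M'$ by $t^{l_i-M'+1/2}$. As $t\to\infty$, the matrix tends to a block diagonal matrix with blocks $\bV_{\bM'}(T')$ and $\bV_{\bM''}(T'')\,\mathrm{diag}(z_{i,x_i}^{M'})$. Rank cannot increase in a limit.

\emph{Distinct indices.} If no two points of $T$ share an index, then $r_{\bM}(T)=\min(|T|,m)$. Indeed, the columns then evaluate $m$ linearly independent monomials at points of $\mathbb{R}^n$ that can be chosen independently.

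Now let $T\ne\emptyset$, $\lambda=c_n(\eta\delta)^2$ and $b=\lceil(2/(\eta\delta))^{1/n}\rceil$. For small $c_n$ we have
\[
nb\lambda\le\eta/2,\qquad \zeta:=2^n(2b)^{n-1}\lambda\le\delta/2 .
\]
Put $q_i=\lfloor M_i/b\rfloor$. Since $M_i\ge1/\lambda$, we have $q_ib\ge(1-\eta/(2n))M_i$. Color all indices independently and uniformly, with $q_i$ colors in mode $i$. Let $T_c$ be the set of points with color tuple $c$. Dropping surplus rows and applying (\ref{eq:split}) repeatedly gives
\begin{equation}\label{eq:cells}
r_{\bM}(T)\ge\sum_cr_{(b,\dots,b)}(T_c).
\end{equation}

Fix $x\in T$. A point that differs from $x$ exactly in the modes of $I$ gets the same color tuple with probability $1/q_I$. The expected number of other points that share an index with $x$ and have its color tuple is therefore at most
\[
\sum_{I\text{ proper}}\kappa_I(T)/q_I\le\zeta .
\]
The mean of $|T_c|$ is $\mu=|T|/q_{[n]}\le(1-\eta/2)b^n$. Points that share no index are colored independently, so the variance of $|T_c|$ is at most $\mu(1+\zeta)\le2\mu$. The inequality $(y-b^n)_+\le(y-\mu)^2/(4(b^n-\mu))$ now gives
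\[
\mathbb{E}\sum_c(|T_c|-b^n)_+\le\frac{|T|}{\eta b^n}\le\frac{\delta|T|}{2}.
\]
Delete every point that shares an index with another point of its class $T_c$. Then trim each class to at most $b^n$ points. The expected number of deletions is at most $\delta|T|$, so some coloring deletes no more. The remaining points of each class are independent by the second fact, and (\ref{eq:cells}) proves the lemma. \hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:hash}}\label{app:hash}

Put $\alpha=1+\theta$, and define $C\ge1$ by $e^2\alpha^{1-C}=\frac12\delta\log\alpha$. Place each index independently in a uniformly random one of $q$ buckets.

Fix a set $F$ of $f\ge1$ intervals. Its load $\ell$ on a given bucket is binomial with mean $\mu=df/q$. Define $u$ by $e^u=\alpha\max(1,1/\mu)$. We have $e^{u(\ell-t)_+}\le1+\ell e^{u(\ell-t)}$ for $t>0$, and $\mathbb{E}[\ell e^{u\ell}]\le\mu e^ue^{\mu(e^u-1)}$. Hence
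\[
\mathbb{E}\,e^{u(\ell-\alpha\mu-C)_+}\le1+\mu\,e^{u(1-C)}e^{\mu(e^u-1-\alpha u)}\le1+\mu\,\alpha^{1-C}e^2\le e^{\mu\delta u/2}.
\]
The middle step uses $\alpha-1\le\alpha\log\alpha$ when $\mu\ge1$, and $\mu e^u\le2$ when $\mu<1$.

Bucket loads are negatively associated \cite{DR}. In particular, the expectation of a product of nonnegative increasing functions of distinct loads is at most the product of the expectations. By Markov's inequality, $F$ violates the balance condition with probability at most $e^{-df\delta u/2}$.

There are at most $(es/f)^f=(eN/(q\mu))^f$ sets $F$ of size $f$. If $d\delta\ge2$, then $e^{-d\delta u/2}\le\mu\,\alpha^{-d\delta/2}$. For large $C'$, the total failure probability is thus at most
\[
\sum_{f\ge1}\Big(\frac{eN}{q}\,\alpha^{-d\delta/2}\Big)^f\le\sum_{f\ge1}3^{-f}<1 .
\]
Take a successful assignment, and cut each bucket into the fewest possible pieces of size at most $\lceil N/(\theta q)\rceil$. This adds at most $\theta q$ buckets. It preserves balance, because $(y-t)_++(y'-t)_+\le(y+y'-t)_+$ for $y,y',t\ge0$. \hfill\IEEEQED

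\subsection{Proof of Lemma~\ref{lem:tensor}}\label{app:tensor}

Write a nonnegative vector as $w=\int_0^{\|w\|_\infty}\mathbf{1}_{\{w>t\}}\,dt$. Integrating the balance condition gives
\begin{equation}\label{eq:layer}
\sum_\beta\big((\mathbf{H}_iw)_\beta-p_i\|w\|_1-C\|w\|_\infty\big)_+\le\delta d_i\|w\|_1 .
\end{equation}
We induct on $n$, the case $n=0$ being trivial. Let $v'=v\times_n\mathbf{H}_n$. For $I\subseteq[n-1]$, put
\[
t_I=p_n\kappa_{I\cup\{n\}}(v)+C\kappa_I(v).
\]
In a fixed $(I\cup\{n\})$-slice, sum $v$ over the modes in $I$. The result is a vector $w$ with $\|w\|_1\le\kappa_{I\cup\{n\}}(v)$ and $\|w\|_\infty\le\kappa_I(v)$. The entries of $\mathbf{H}_nw$ are the corresponding $I$-slice sums of $v'$. By (\ref{eq:layer}), the total excess of all $I$-slice sums of $v'$ over $t_I$ is at most $\delta d_n\|v\|_1$.

Remove this excess for each $I$ in turn. We obtain $0\le v''\le v'$ with $\kappa_I(v'')\le t_I$ for all $I\subseteq[n-1]$, and with $\|v'-v''\|_1\le2^{n-1}\delta d_n\|v\|_1$.

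Apply the induction hypothesis to each $[n-1]$-slice of $v''$. Its threshold is at most $\sum_{I\subseteq[n-1]}C^{n-1-|I|}p_It_I=\Lambda$, so these slices have total excess at most $(2^{n-1}-1)\delta d_{[n]}\|v\|_1$. The removed part adds mass at most $2^{n-1}\delta d_{[n]}\|v\|_1$ to $\ell$. The two bounds sum to the claim. \hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:nsp}}\label{app:nsp}

Assume $T\ne\emptyset$, so that $\gamma f_i\ge1$. View $\mathbf{G}=\mathbf{G}_n\otimes\cdots\otimes\mathbf{G}_1$ as a bipartite graph from positions to rows, with $g$ edges at each position. Let $\ell_U(c)$ be the number of edges from a set $U$ to the row $c$.

\emph{Two counting bounds.} Put $\eta=2^{-n-1}$. Call $U$ \emph{thin} if $\kappa_I(U)\le\eta f_I$ for all nonempty $I$. For thin $U$, the threshold in Lemma~\ref{lem:tensor} is at most $3/2$. Loads are integers, so
\begin{equation}\label{eq:thin}
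\sum_c(\ell_U(c)-1)_+\le2^{n+1}\gamma g|U| .
\end{equation}
For nonempty $J$, put $a_J=\lceil2^{n-1}\gamma g_Jf_J\rceil\le2^n\gamma g_Jf_J$. Let $U\subseteq T$. Apply Lemma~\ref{lem:tensor} in the modes outside $J$, to $g_J$ times the sum of $\mathbf{1}_U$ over the modes in $J$. The threshold is $g_J\sum_{I\cap J=\emptyset}\kappa_{I\cup J}(U)/f_I\le a_J$. Hence
\begin{equation}\label{eq:rows}
\sum_{J\text{-slices }L\text{ of rows}}\Big(\sum_{c\in L}\ell_U(c)-a_J\Big)_+\le2^n\gamma g|U| .
\end{equation}

\emph{Classifying edges.} Order the positions by nonincreasing $|\Z_x|$, and order the edges compatibly with their positions. An edge from $T$ is \emph{kept} if, for every nonempty $J$, it is among the first $a_J$ edges from $T$ into its $J$-slice of rows. The other edges from $T$ are \emph{dropped}. Let $\Omega$ be the set of rows met by kept edges, so that $\kappa_J(\Omega)\le a_J$. An edge from any position is \emph{late} if its row lies in $\Omega$ and it is not the first edge at that row.

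Let $P$ be an initial segment of the positions. By (\ref{eq:rows}) with $U=P\cap T$, at most $4^n\gamma g|P|=g|P|/64$ edges from $P$ are dropped.

To count late edges, decompose $P$ as follows. While the remaining set is not thin, take an inclusion-minimal $J$ for which it violates thinness. Remove $\lfloor\eta f_J\rfloor$ of its points from one violating $J$-slice. The removed set $U$ is thin: by minimality, $\kappa_I(U)=\kappa_{I\cap J}(U)\le\max(1,\eta f_{I\cap J})\le\eta f_I$ for nonempty $I$. The process ends with a thin remainder $U_0$.

The edges from a removed set $U$ end in $g/g_J$ $J$-slices of rows. These slices contain at most $2^n\gamma gf_J\le4^{n+1}\gamma g|U|$ rows of $\Omega$. With (\ref{eq:thin}), this gives
\[
\sum_{c\in\Omega}\ell_U(c)\le(4^{n+1}+2^{n+1})\gamma g|U|\le\tfrac5{64}g|U| .
\]
The number of late edges from $P$ is therefore
\[
\sum_{c\in\Omega}(\ell_P(c)-1)_+\le\sum_c(\ell_{U_0}(c)-1)_++\sum_{U\text{ removed}}\ \sum_{c\in\Omega}\ell_U(c)\le\tfrac5{64}g|P| .
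\]

\emph{Weights.} Give each edge from $x$ the weight $|\Z_x|$. The two counts hold for every initial segment. By summation by parts, dropped edges weigh at most $\frac1{64}g\|\Z\|_1$ in total, and late edges at most $\frac5{64}g\|\Z\|_1$.

A kept edge is either late or first at its row $c$. In the second case, its weight is at most $|(\mathbf{G}\,\mathrm{vec}\,\Z)_c|$ plus the weight of the late edges at $c$. Summing over all edges from $T$ gives
\[
g\|\Z_T\|_1\le\|\mathbf{G}\,\mathrm{vec}\,\Z\|_1+\tfrac{11}{64}g\|\Z\|_1 ,
\]
which proves the lemma. \hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:stage}}\label{app:stage}

Put $\lambda=2^{-n}\tau^2\le\lambda_*/8$. Let $S$ be a $\lambda$-light union of blocks that carries $\X_0$, with $|S|\le(1-\eps)m/2$. Call a cell \emph{good} if its intersection with $S$ is admissible, and \emph{bad} otherwise.

\emph{Bad cells are rare.} The matrix $\mathbf{H}_i$ is $(p_i,C,\delta)$-balanced with $p_i\le abd_i/M_i$, where $a=(1+\theta)/(1-3\theta)$. Note that $a^n\le(1-\eps/2)^{-1}\le2$.

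Fix a nonempty $I\subseteq[n]$ and an $I$-slice. The part of $S$ in this slice is a union of $|I|$-mode blocks. Let $v$ be the indicator array of these blocks, so that $\kappa_J(v)\le\kappa_J(S)/d_J$ for $J\subseteq I$. Applying the $\mathbf{H}_i$, $i\in I$, to $v$ counts the points of $S$ in the intersection of the slice with each cell. The threshold in Lemma~\ref{lem:tensor} is at most
\[
a^nb^{|I|}\frac{\kappa_I(S)}{M_I}+2^{n+1}C^nb^{|I|-1}.
\]
The first term is at most $\lambda_*b^{|I|}/4$ for proper $I$, and at most $(1-\eps/2)b^n/2$ for $I=[n]$. In both cases it is at most $h_I-\lambda_*b^{|I|}/8$. By (\ref{eq:b}), the threshold is at most $h_I-1$.

Summing over all $I$-slices, the total excess of these counts over $h_I-1$ is at most $2^n\delta m$. Each bad cell contributes at least $1$ to this excess for some $I$. There are thus at most $4^n\delta m$ bad cells.

By the case $I=[n]$, the bad cells contain at most $4^nb^n\delta m+2^n\delta m$ points of $S$. They contain at most $4^nb^n\delta m$ nonzero entries of $\tilde\X$. By (\ref{eq:b}), these two numbers sum to at most $\tau m$.

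\emph{Good cells are decoded accurately.} In a good cell the true content is a candidate in Step 1. The measurements of $\tilde\X-\X_0$ in that cell therefore have Euclidean norm at most twice that of the noise there. The difference is supported on a union of two admissible sets. This union is $\lambda_*$-light for $(b,\dots,b)$ and has at most $(1-\eps/4)b^n$ points, so the corresponding columns of $\mathbf{U}_n\otimes\cdots\otimes\mathbf{U}_1$ are independent.

That matrix is fixed by $n,\eps,\tau,\rho$ and has finitely many submatrices. Hence the $\ell_1$ error in the cell is at most $C_2$ times the $\ell_1$-norm of its noise. The total error in good cells is at most $C_2\|\N_1\|_1$.

\emph{Pruning loses little.} The tensor $\tilde\X$ has at most $m$ nonzero entries, so at most $m/(\tau M_I)$ of the $I$-slices are crowded. Each contains at most $\lambda M_I$ points of $S$. In total, the crowded slices contain at most $2^n\lambda m/\tau=\tau m$ points of $S$.

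Let $T$ consist of the points of $S$ in bad cells or crowded slices, together with the nonzero positions of $\X'$ in bad cells. Then $|T|\le2\tau m$. The support of $\X'$ is $\tau$-light, so $T$ is $(\lambda+\tau)$-light, and $\lambda\le\tau$. At a position outside $T$, either $\X_0$ and $\X'$ both vanish, or the position lies in a good cell and $\X'=\tilde\X$ there. \hfill\IEEEQED

\subsection{Proofs of Theorem~\ref{thm:rank} and Corollary~\ref{cor:id}}\label{app:rank}

It suffices to show that $r_{\bM}(S)=\min(|S|,m)$ for each set $S$ in the theorem. Some maximal minor is then a nonzero polynomial in the nodes, and hence also in the entries of general factors. There are finitely many $S$, so these minors are all nonzero outside a null set.

Assume $S\ne\emptyset$, so that $M_i\ge1/\lambda_0$. Put
\[
\vartheta=\frac{\eps}{4n},\qquad\delta=\frac{\vartheta^n}{8},\qquad R_i=\lceil\vartheta M_i\rceil,\qquad M_i^\pm=M_i\pm(R_i-1).
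\]
Then $m^-=\prod_iM_i^-\ge(1-\eps/4)m$ and $m^+=\prod_iM_i^+\le(1+\eps)m$. Fix nodes at which all the matrices below have their largest rank.

Subsets of $S$ are $2\lambda_0$-light for $\bM^-$, $\vartheta^{-n}\lambda_0$-light for $\bR$, and $\lambda_0$-light for $\bM^+$. For small $c'_n$, Lemma~\ref{lem:bulk} applies in these three cases with the above $\delta$ and with $\eta=\eps/2$, $1/2$ and $\delta$, respectively. We also have $R_{[n]}\ge2$ and $\delta m\ge1$.

(a) Suppose that $\bV_{\bM}(T)\mathbf{e}=\mathbf{0}$, where $\emptyset\ne T\subseteq S$ and all entries of $\mathbf{e}$ are nonzero. An exponent below $M_i^-$ plus an exponent below $R_i$ is below $M_i$. Therefore
\[
\bV_{\bM^-}(T)\,\mathrm{diag}(\mathbf{e})\,\bV_{\bR}(T)^{\mathrm T}=\mathbf{0},
\]
and Sylvester's rank inequality gives
\begin{equation}\label{eq:syl}
r_{\bM^-}(T)+r_{\bR}(T)\le|T| .
\end{equation}
Since $|T|\le(1-\eps/2)m^-$, Lemma~\ref{lem:bulk} gives $r_{\bM^-}(T)\ge(1-\delta)|T|$. Next, $T$ has a subset of size $\min(|T|,\lfloor R_{[n]}/2\rfloor)\ge\vartheta^n|T|/3$. Applied to this subset, Lemma~\ref{lem:bulk} gives $r_{\bR}(T)\ge(1-\delta)(8\delta/3)|T|$. As $(1-\delta)(1+8\delta/3)>1$, this contradicts (\ref{eq:syl}).

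(b) Suppose that $r_{\bM}(S)<m$. Then a nonzero polynomial, of degree below $M_i$ in the $i$th variable, vanishes at $(z_{1,x_1},\dots,z_{n,x_n})$ for all $x\in S$. Multiply it by the monomials with exponents below $R_i$. This gives $R_{[n]}\ge\vartheta^nm\ge4\delta m^+$ linearly independent polynomials that vanish at the same points, with degrees below $M_i^+$. Thus $r_{\bM^+}(S)\le(1-4\delta)m^+$.

On the other hand, $|S|\ge m^+$. Lemma~\ref{lem:bulk}, applied to a subset of size $\lfloor(1-\delta)m^+\rfloor$, gives $r_{\bM^+}(S)\ge(1-3\delta)m^+$. This contradiction proves the theorem.

For Corollary~\ref{cor:id}(a), the union of two supports from $\Sigma(K,\lambda_0/2)$ is $\lambda_0$-light and has at most $2K$ points, so its columns are independent.

For (b), we may assume $S\ne\emptyset$. Then $S\cup\{x\}$ is $\lambda_0$-light, and hence independent, for every $x$. Let $S'\ne S$ with $|S'|\le|S|$. If the span of the columns in $S'$ contained that of $S$, the two spans would be equal, and some $x\in S'\setminus S$ would make $S\cup\{x\}$ dependent. Each of the finitely many sets $S'$ therefore explains only a proper subspace of the tensors supported on $S$. \hfill\IEEEQED

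\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

In Section~\ref{sec:alg}, choose $\tau=\tau(n,\eps)\le\lambda_*/2$ with $4\tau(4/\theta)^n\le\lambda_0(n,1/2)$, and put $\lambda=2^{-n}\tau^2$. Let $R_i=\lfloor\theta M_i/2\rfloor$, which is at least $\theta M_i/4$ when $C_1$ is large. Let $\mathbf{B}_i$ be a Vandermonde matrix with $2R_i-1$ rows, whose nodes satisfy Theorem~\ref{thm:rank} for the dimensions $\bR$ and the parameter $1/2$.

Let $T$ be the support of $\E=\X-\X'$. By Lemma~\ref{lem:stage} with no noise, $\kappa_I(T)\le2\tau M_I$ for all nonempty $I$. If $T=\emptyset$, then $\mathcal{R}=\mathbf{0}$ and the test below returns $\hat\E=\mathbf{0}$. Otherwise, for every position $x$ and every nonempty $I$,
\[
\kappa_I(T\cup\{x\})\le4\tau M_I\le\lambda_0(n,1/2)R_I .
\]
Since $\lambda_0(n,1/2)\le1/2$, the matrix $\bV_{\bR}(T\cup\{x\})$ has full column rank.

\emph{Hankel test.} Form the matrix
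\[
(\mathcal{R}_{l+l'})_{0\le l_i,l'_i<R_i}=\bV_{\bR}(T)\,\mathrm{diag}(\E_T)\,\bV_{\bR}(T)^{\mathrm T}.
\]
Its range equals that of $\bV_{\bR}(T)$. Hence $x\in T$ if and only if the column $\bV_{\bR}(\{x\})$ lies in this range. Testing all positions finds $T$, and a linear system then gives $\hat\E=\E$. Thus $\hat\X=\X$.

Step 1 solves at most $m(N_{[n]}+1)^{b^n}$ least-squares problems of bounded size, and $b$ depends only on $n$ and $\eps$. The other steps are counting and linear algebra of polynomial size. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:noisy}}\label{app:noisy}

We use the existence of lossless expanders \cite[Ch.~13]{FR}. For each $\gamma\in(0,1)$ there is $A>0$ with the following property. If $1\le f\le N$ and $q\ge Af\log(eN/f)$, then some $q\times N$ matrix with entries $0$ and $1$ has constant column sums $g\ge1$, and every set $F$ of at most $f$ of its columns meets at least $(1-\gamma)g|F|$ rows.

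Such a matrix is $(1/f,1,\gamma)$-balanced. Indeed, any $F$ splits into at most $|F|/f+1$ parts of size at most $f$. The loads of a part $F'$ exceed $1$ by at most $\gamma g|F'|$ in total.

Let $L=\log(e\rho)$ and $f_i=\lfloor c_1M_i/L\rfloor$. For small $c_1=c_1(n,\eps)$ and large $d_0$, we have $f_i\ge c_1M_i/(2L)\ge1$ and $Af_i\log(eN_i/f_i)\le\lfloor\theta M_i\rfloor$. We thus obtain matrices $\mathbf{G}_i$ as in Lemma~\ref{lem:nsp}, with $\lfloor\theta M_i\rfloor$ rows. Put
\[
\mathbf{B}_i=\mathbf{G}_i/g_i,\qquad\tau=\tfrac12\min(\lambda_*,\gamma)\Big(\frac{c_1}{2L}\Big)^n,\qquad\lambda=2^{-n}\tau^2 ,
\]
and enlarge $d_0$ so that (\ref{eq:d}) holds. Write $\mathcal{B}(\Z)=\Z\times_1\mathbf{B}_1\cdots\times_n\mathbf{B}_n$. In Step 4, take
\begin{equation}\label{eq:lp}
\hat\E\in\arg\min_{\mathcal{W}}\ \|\mathcal{W}\|_1+2\|\mathcal{B}(\mathcal{W})-\mathcal{R}\|_1 .
\end{equation}

Let $\X_0\in\Sigma(K,\lambda)$ attain $\sigma(\X)$. Then $\Y$ is a measurement of $\X_0$ with noise of $\ell_1$-norm at most $\nu=\|\N\|_1+2^n\sigma(\X)$. Put $\E=\X_0-\X'$, so that $\|\mathcal{B}(\E)-\mathcal{R}\|_1\le\nu$. Lemma~\ref{lem:stage} gives a set $T$ with $\|\E_{T^c}\|_1\le C_2\nu$ and $\kappa_I(T)\le2\tau M_I\le\gamma f_I$ for all nonempty $I$.

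Let $\Z=\hat\E-\E=\hat\X-\X_0$. The triangle inequality gives
\[
\|\hat\E\|_1\ge\|\E\|_1-2\|\E_{T^c}\|_1+\|\Z\|_1-2\|\Z_T\|_1 .
\]
Comparing the objective in (\ref{eq:lp}) at $\hat\E$ and at $\E$, we obtain
\[
\|\Z\|_1-2\|\Z_T\|_1+2\|\mathcal{B}(\Z)\|_1\le2\|\E_{T^c}\|_1+4\nu .
\]
By Lemma~\ref{lem:nsp}, the left side is at least $\|\Z\|_1/2$. Hence $\|\hat\X-\X\|_1\le(4C_2+8)\nu+\sigma(\X)$. \hfill\IEEEQED

\end{document}
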